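# On The Critical Margin Of Draining In Firing Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a grid whose bits are each the OR of at most $w+1$ independent latent factors, and grow a conjunction of bits that detects one factor by sampling and draining. A round of draining keeps the bits that lower the false alarm probability by more than a margin $\delta$. If a round keeps nothing, how good is the conjunction? We answer this sharply, for any number of bits and factors. For unbiased factors and $\delta=4^{-w}e^{\kappa\sqrt{w\ln w}}$, the worst-case ratio between its rejection rate and that of the best conjunction tends to $e^{-\kappa^2/\ln4}$. The proof covers all DNF formulas of width $w$. Keeping a fixed fraction $\rho\in(0,1)$ of the satisfying assignments takes, in the worst case,
$$4^w\exp\Big(-(1+o(1))\sqrt{\ln4\cdot\ln(1/\rho)\cdot w\ln w}\Big)$$
of the terms. This sharpens the $2^{O(w)}$ sparsification theorem of Lovett, Wu and Zhang to its exact base and second-order term.

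## 1 Introduction

Gouedard [1] refines a pre-selected set of bits by draining a joint sampled firing graph with a margin $\delta$. His experiments show that a large margin can disconnect every sampled bit, and he gives no rule for choosing it. We ask what this empty outcome certifies. It could conceivably certify nothing, since many bits that are useless separately may be useful together. We find that it certifies near-optimality below an explicit critical margin. The worst case is the complete grid, which [1] singles out for having the best purity.

Section 2 sets up the model and four properties. Section 3 proves two guarantees, one for every rank and one for the critical window at large rank. Section 4 shows that the first is tight up to a factor $O(\sqrt w)$ and that the second is asymptotically exact. Section 5 applies them to DNF formulas.

The closest earlier work is on DNF sparsification, introduced by Gopalan, Meka and Reingold [2] and improved by Lovett and Zhang [3]. The best general theorem we know of is due to Lovett, Wu and Zhang [4]. Under the uniform distribution, it approximates a width-$w$ DNF or decision list within $\varepsilon$ by $(2+\frac1w\log\frac1\varepsilon)^{O(w)}$ of its terms. For constant $\varepsilon$, their proof gives about $85^w$ terms and their lower bound has order $2^w/w$. For approximation from below, a lower bound $4^{w-o(w)}$ already comes from majority; see Blais, Håstad, Servedio and Tan [5].

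Our Property 3 follows the plan of [3, 4], which is to study the first satisfied term under a mild random restriction. Rossman [6] sharpened the restriction count of [4] in his work on shrinkage. We combine the same idea with a classical inequality for monotone events [7, Theorem 2.38]. The critical window needs two further tools: an analysis of the time at which a term is first satisfied, and a sprinkling inequality for down-sets. One-sided noise of this kind appears in [8], and the induction we use is standard in hypercontractivity [9].

The notation is as follows.

- $f$ is the target factor, and $\mathcal G(f)\ne\emptyset$ is the set of bits it activates.
- $\mathcal G^{-1}(b)$ is the set of factors that activate bit $b$. Its size is the *rank* of $b$.
- $w+1\ge2$ bounds the rank of the bits of $\mathcal G(f)$.
- $p\in(0,1)$ is the activation probability of a factor, and $q=1-p$. These are not the feedback parameters of [1].
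- $j(y)=y\ln(1/y)/(1-y)$, with $j(0)=0$ and $j(1)=1$.
- $h(t)=j(1-t)+\ln(1/t)$, $h=h(q)$ and $J=j(p)$. For $p=1/2$ we have $h=\ln4$ and $J=\ln2$.
- $L=\sqrt{w\ln w}$ and $R(\kappa)=e^{-\kappa^2/(2J)}$.

Asymptotic notation refers to $w\to\infty$. It may depend on $p$ and on parameters declared fixed, but never on the grid.

## 2 Definitions And Properties

### 2.1 Statistical modelling

Factors activate independently with probability $p$, and a bit is active when at least one of its factors is. The wiring is arbitrary. The *purity coefficient* of a vertex $v$ of a firing graph is
$$\omega_v=\frac{\mathbb P(v\text{ fires}\mid f\text{ inactive})}{\mathbb P(v\text{ fires}\mid f\text{ active})},$$
and its precision is $p/(p+q\omega_v)$. All we use about a vertex is that it computes an increasing function of the bits.

For $I\subseteq\mathcal G(f)$, the conjunction of the bits of $I$ always fires when $f$ is active. Its purity coefficient $\omega_I$ is therefore its false alarm probability. We call $1-\omega_I$ its *rejection rate*, and we put $\omega_*=\omega_{\mathcal G(f)}$. With $f$ inactive, the conjunction rejects exactly when, for some $b\in I$, all factors of $\mathcal G^{-1}(b)\setminus\{f\}$ are inactive. The next definition abstracts this.

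**Term systems.** Let $Q\ge1$ be an integer with $Qq\le1$. Let $Y$ have finitely many independent coordinates in $\{0,1,\dots,Q\}$, each nonzero value having probability $q$. A *term* $T$ prescribes nonzero values on $|T|\le w$ coordinates. A *term system* $\mathcal T$ is a nonempty set of terms. For $I\subseteq\mathcal T$ put
$$\omega_I=\mathbb P(Y\text{ satisfies no term of }I),\qquad\omega_*=\omega_{\mathcal T}.$$
Grids are the case $Q=1$: coordinates are the factors other than $f$, the value $1$ means inactive, and terms are bits. Arbitrary DNF formulas under the uniform distribution are the case $Q=2$, $q=1/2$.

### 2.2 The revealing process

Give each coordinate an independent time $\xi_i$, uniform on $[0,q]$. Put $Y_i(t)=Y_i$ if $\xi_i\le t$, and $Y_i(t)=0$ otherwise. Thus $Y(q)=Y$. Under the law $P_t$ of $Y(t)$, each nonzero value has probability $t$. We use the same notation on subsets of the coordinates.

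A *down-set* is a set of configurations closed under replacing a coordinate by $0$. For a down-set $D$, the probability $P_t(D)$ is nonincreasing in $t$.

Given an order on a term system, let $D_T$ be the set of configurations outside $T$ which, completed by the values of $T$, satisfy no earlier term. It is a down-set. The probability that $T$ is the first term satisfied by $Y(t)$ is
$$a_T(t)=t^{|T|}P_t(D_T),\qquad\text{and so}\qquad\sum_Ta_T(t)\le1.$$

### 2.3 Properties

The four properties below are proved in Appendix A.

**Property 1 (Best purity).** Every vertex of positive recall has $\omega_v\ge\omega_*$. Adding a bit outside $\mathcal G(f)$ to a conjunction $I\subseteq\mathcal G(f)$ never lowers its purity coefficient.

**Property 2 (Thinning).** Let $D$ be a down-set, $0<t\le q$, $0<\theta\le1$ and $1-t'=(1-t)^\theta$. Then $P_{t'}(D)\ge P_t(D)^\theta$. Consequently, if $D\ne\emptyset$ and $0<t<q$,
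$$t\,\frac{d}{dt}\ln P_t(D)\le\frac{\ln P_t(D)}{j(1-t)}.\tag{1}$$

**Property 3 (First satisfied term).** For every ordered term system, $0<t\le q$ and $0<\theta\le1$,
$$\sum_Ta_T(t)^\theta\le\left(\frac{t^\theta}{1-(1-t)^\theta}\right)^w.\tag{2}$$

**Property 4 (Sprinkling).** Fix $u>0$ and $0<\eta<1/2$. Put
$$t=qe^{-u/L},\qquad s=1-t/q,\qquad\alpha=w^{-1/2},\qquad\beta=1-(1-\eta)\alpha,$$
$$c=\eta J-(1-2\eta)s\ln(1/s),\qquad t'=t(1-\alpha c).$$
For all large $w$, every down-set $D$ and every set $F$ satisfy
$$\mathbb P\big(Y(t)\in D,\ Y\in F\big)\le P_{t'}(D)^\beta\,P_q(F)^\alpha.\tag{3}$$

Since $s\sim u/L$, these parameters obey
$$ws\ln(1/s)\sim uL/2,\qquad s=o(\alpha),\qquad\alpha=o\big(s\ln(1/s)\big),\qquad q-t'=O(\alpha).\tag{4}$$

## 3 Iterated Draining

### 3.1 The procedure

The *gain* of a term $T$ over $I$ is $\omega_I-\omega_{I\cup\{T\}}$. We call $I$ *$\delta$-stalled* if every gain is at most $\delta$.

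We study draining in the limit of infinitely many feedbacks, with sampling probability $1$ and target purity $\omega_I-\delta$. In this limit it retains the bits whose gain exceeds $\delta$; ties count as discarded. By Property 1, only bits of $\mathcal G(f)$ can survive.

> **Algorithm 1 (Iterated draining).** Start with $I=\emptyset$. While some term has gain greater than $\delta$ over $I$, add any one such term to $I$. Return $I$.

The output is $\delta$-stalled and has at most $1/\delta$ elements.

### 3.2 Analysis of the algorithm

For an integer $N\ge w/q$, define
$$\delta_N=q^wp^{N-w},\qquad B_N=\frac{N^N}{w^w(N-w)^{N-w}}.$$
A standard estimate [10, Chapter 10, Lemma 7] gives $B_N\le\sqrt{8w}\binom Nw$.

**Theorem 3.1.** *In every term system, a $\delta_N$-stalled set $I$ satisfies $\omega_I-\omega_*\le\delta_NB_N$. If $I$ is an output of Algorithm 1 with margin $\delta_N$, then*
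$$|I|+\frac{\omega_I-\omega_*}{\delta_N}\le B_N.$$

**Proof.** Choose $\theta\in(0,1]$ with $p^\theta=1-w/N$. For any order on the terms, (2) and the inequality $\min(1,x)\le x^\theta$ give
$$\sum_T\min\Big(1,\frac{a_T(q)}{\delta_N}\Big)\le\delta_N^{-\theta}q^{\theta w}(N/w)^w=B_N.\tag{5}$$
Put the terms of $I$ first. For $T\notin I$, the number $a_T(q)$ is at most the gain of $T$, hence at most $\delta_N$. These numbers sum to $\omega_I-\omega_*$, which proves the first claim.

For the second claim, list $I$ in order of selection. For $T\in I$, the number $a_T(q)$ is then the gain of $T$ when it was selected. Each such term contributes $1$ to (5). ∎

The bound $\delta_NB_N$ becomes small once $N$ exceeds $w/q$ by much more than $\sqrt w$, that is, at margins somewhat below $e^{-wh}$. The next theorem shows that stalling remains informative well above $e^{-wh}$.

**Theorem 3.2.** *Fix $\kappa>0$ and let $\delta=e^{-wh+\kappa L}$. In every term system, a $\delta$-stalled set $I$ satisfies*
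$$1-\omega_I\ge\big(R(\kappa)-o(1)\big)(1-\omega_*).$$

**Proof.** If the system contains the empty term, that term has gain $\omega_I$. Then $\omega_I\le\delta$ and we are done, so assume that all terms are nonempty.

Let $F$ be the set of configurations satisfying no term of $I$. Stalling means that
$$\mathbb P(Y\in F,\ Y\text{ satisfies }T)\le\delta\qquad(T\in\mathcal T).\tag{6}$$
Let the *entry time* $\tau$ be the first time at which $Y(t)$ satisfies a term of $\mathcal T$, with $\tau=\infty$ if there is none. Then
$$1-\omega_*=\mathbb P(\tau\le q),\qquad\omega_I-\omega_*=\mathbb P(\tau\le q,\ Y\in F).$$
We show that an early entry almost never ends in $F$, and that a definite share of entries is early.

*Step 1: early entries.* Fix $\lambda\ge0$ and $u>0$ with $u>2(\kappa-\lambda)$. Let $\mathcal V\subseteq\mathcal T$, and if $\lambda>0$ assume that $|\mathcal V|\le e^{wh-\lambda L}$. We claim that
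$$\mathbb P\big(Y(qe^{-u/L})\text{ satisfies a term of }\mathcal V,\ Y\in F\big)=o(1).\tag{7}$$

Fix $\eta\in(0,1/2)$ so small that $\kappa-(1-\eta)\lambda-(1-2\eta)u/2<0$, and take the parameters of Property 4. Order $\mathcal V$, and define $D_T$ and $a_T$ within $\mathcal V$. Let $F_T$ be the section of $F$ at the values prescribed by $T$. By (6), $P_q(F_T)\le\delta q^{-|T|}$.

Split the event in (7) according to the first term of $\mathcal V$ satisfied by $Y(t)$. By (3), its probability is
$$\sum_{T\in\mathcal V}t^{|T|}\,\mathbb P\big(Y(t)\in D_T,\ Y\in F_T\big)\le\delta^\alpha\sum_{T\in\mathcal V}\Big(\frac{t}{(t')^\beta q^\alpha}\Big)^{|T|}a_T(t')^\beta.\tag{8}$$
By (4),
$$\ln\frac{t}{(t')^\beta q^\alpha}=\alpha\big(\eta h-(1-2\eta)s\ln(1/s)\big)+O(\alpha^2).$$
This is positive for large $w$, so we may replace $|T|$ by $w$ on the right of (8). Next,
$$\ln\sum_{T\in\mathcal V}a_T(t')^\beta\le(1-\eta)\alpha(wh-\lambda L)+O(1).\tag{9}$$
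For $\lambda>0$, this holds because concavity bounds the sum by $|\mathcal V|^{1-\beta}$. For $\lambda=0$, use (2) at $t'$ with $\theta=\beta$. The logarithm of the ratio in (2) vanishes at $\theta=1$ and has derivative $-h(t')=-h+O(\alpha)$ there. Its second derivative is bounded nearby, and $w\alpha^2=1$, so (9) follows.

When these estimates are inserted in (8), the multiples of $wh$ cancel. The logarithm of the bound is at most
$$\alpha L\big(\kappa-(1-\eta)\lambda-(1-2\eta)u/2+o(1)\big)+O(1).$$
Since $\alpha L=\sqrt{\ln w}\to\infty$, this proves (7).

*Step 2: late entries.* Order $\mathcal T$. On the event $\tau\le q$, define the *label* $\ell=(T,i)$, where $T$ is the first term satisfied by $Y(\tau)$ and $i$ is the coordinate with $\xi_i=\tau$. Almost surely $i$ is unique, and it is a coordinate of $T$. Let $\pi_\ell$ be the probability of label $\ell$, so that $\sum_\ell\pi_\ell=1-\omega_*$.

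Fix $\lambda,u>0$ and $r\in(0,1)$ with $\lambda u<J\ln(1/r)$. We claim that, uniformly over labels with $0<\pi_\ell\le e^{-wh+\lambda L}$,
$$\mathbb P\big(\text{label }\ell,\ \tau>qe^{-u/L}\big)\le(1-r+o(1))\,\pi_\ell.\tag{10}$$

Let $k=|T|$. Let $D$ consist of the configurations outside $T$ that meet both of these conditions:

- completed by $T$, they satisfy no term earlier than $T$;
- completed by $T$ with coordinate $i$ reset to $0$, they satisfy no term at all.

This is a down-set. On the event that the label is $\ell$, the time $\tau$ has density $t^{k-1}P_t(D)$. Hence $x=\ln(q/\tau)$ has density
$$\varphi(x)=t^kP_t(D),\qquad t=qe^{-x},$$
of total mass $\pi_\ell$. Since $P_t(D)$ is nonincreasing, $\pi_\ell\ge P_t(D)\,t^k/k$. Combining this with (1) gives
$$-(\ln\varphi)'(x)\le k+\frac{\ln(k\pi_\ell)+k\ln(1/t)}{j(1-t)}\le\frac{w\,h(t)+\ln(w\pi_\ell)}{j(1-t)}.$$
For $0<x\le w^{-1/2}$ we have $w\,h(t)=wh+O(\sqrt w)$, so the right side is at most $(\lambda+o(1))L/J$.

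For large $w$ it follows that $\varphi(x+u/L)\ge r\varphi(x)$ whenever $x>0$ and $x+u/L\le w^{-1/2}$. With $n=\lfloor\sqrt{\ln w}/u\rfloor$, we obtain
$$\pi_\ell\ge(1+r+\dots+r^{n-1})\int_0^{u/L}\varphi(x)\,dx.$$
As $n\to\infty$, this proves (10).

*Step 3: summation over labels.* Fix an integer $M\ge1$, and put $\epsilon=\kappa/M$ and $r=R(\kappa+3\epsilon)$. The *class* of a label is the least integer $m\ge0$ with $\pi_\ell\le e^{-wh+(m+1)\epsilon L}$.

At most $e^{wh-(\kappa+\epsilon)L}$ labels have class above $M$. By (6), together they contribute at most $e^{-\epsilon L}$ to $\mathbb P(\tau\le q,\ Y\in F)$.

For $0\le m\le M$, put $u_m=2(\kappa+\epsilon-m\epsilon)$. If $m\ge1$, class $m$ has at most $e^{wh-m\epsilon L}$ labels. Apply Step 1 with $\lambda=m\epsilon$ to the terms occurring in class $m$. It shows that entries of class $m$ with $\tau\le qe^{-u_m/L}$ contribute $o(1)$.

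The other entries of class $m$ are covered by Step 2 with $\lambda=(m+1)\epsilon$, because for this value
$$\lambda u_m=2\lambda(\kappa+2\epsilon-\lambda)\le\tfrac12(\kappa+2\epsilon)^2<J\ln(1/r).$$
Summing over the $M+1$ classes gives $\omega_I-\omega_*\le(1-r)(1-\omega_*)+o(1)$. Since $M$ is arbitrary, there is a positive sequence $e_w\to0$, independent of the system, such that
$$1-\omega_I\ge R(\kappa)(1-\omega_*)-e_w.\tag{11}$$

*Step 4: relative error.* Fix $\gamma\in(0,1/2)$. If $1-\omega_*\ge\gamma$, divide (11) by $1-\omega_*$. Otherwise choose an integer $n$ with $x=n(1-\omega_*)\in[\gamma,2\gamma]$, and take $n$ copies of the system on disjoint coordinates. The union of the copies of $I$ is $\delta$-stalled, since each gain is multiplied by $\omega_I^{n-1}$. Applying (11) to the copies,
$$n(1-\omega_I)\ge1-\omega_I^n\ge R(\kappa)(1-e^{-x})-e_w\ge R(\kappa)(1-\gamma)x-e_w.$$
In both cases $(1-\omega_I)/(1-\omega_*)\ge R(\kappa)(1-\gamma)-e_w/\gamma$. Since $\gamma$ is arbitrary, the theorem follows. ∎

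## 4 Case Of The Complete Grid

The *complete grid* on $N$ further factors has one bit for each $w$-subset of them, wired to that subset and to $f$. Let $Z$ be the number of these $N$ factors that are inactive. Then $Z$ is binomial with parameters $(N,q)$, and $1-\omega_*=\mathbb P(Z\ge w)$.

### 4.1 Small margins

**Theorem 4.1.** *Let $N\ge w/q$. On the complete grid, every $I$ satisfies*
$$|I|+\frac{\omega_I-\omega_*}{\delta_N}\ge\binom Nw.$$
*If $w\ge2$, some $\delta_N$-stalled set has $\omega_I-\omega_*\ge\frac38\binom Nw\delta_N$.*

**Proof.** For each $w$-set $T\notin I$, the event that the inactive factors are exactly those of $T$ has probability $\delta_N$. These events are disjoint and all count towards $\omega_I-\omega_*$. This proves the first claim.

For the second we use a familiar parity construction. Colour the factors red and blue. Let $I$ contain the $w$-sets that are entirely red or have an even number of red elements. Every $(w+1)$-set contains a member of $I$: this is clear if it has one colour, and otherwise deleting a suitable element gives even parity. So the events above account for all of $\omega_I-\omega_*$, and every $T\notin I$ has gain exactly $\delta_N$.

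Under a uniformly random colouring, a $w$-set lies outside $I$ with probability $1/2$ for even $w$, and $1/2-2^{-w}\ge3/8$ for odd $w\ge3$. Some colouring does at least as well. ∎

With Theorem 3.1, the largest gap that a $\delta_N$-stalled set can have, over all grids with $w\ge2$, lies between $3/8$ and $\sqrt{8w}$ times $\binom Nwq^wp^{N-w}$.

### 4.2 The critical window

**Theorem 4.2.** *Fix $\kappa>0$ and let $N=\lfloor w/q-\kappa L/(2\ln(1/p))\rfloor$. On the complete grid, every $I$ with $|I|\le e^{wh-\kappa L}$ satisfies*
$$1-\omega_I\le\big(R(\kappa)+o(1)\big)(1-\omega_*).$$
*Moreover, for each fixed $\omega\in(0,1)$ there are grids with $\omega_*\to\omega$ on which every set of at most $e^{wh-\kappa L}$ bits has $\omega_I\ge\omega^{R(\kappa)}-o(1)$.*

**Proof.** Fix $0<u<\kappa$ and put $k=\lceil uw/L\rceil$. For $i\ge w$,
$$\mathbb P(Z=i+1)\le\frac{(N-w)q}{wp}\,\mathbb P(Z=i)\le\Big(1-\frac{\kappa L}{2Jw}\Big)\mathbb P(Z=i).$$
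Therefore $\mathbb P(Z\ge w+k)\le e^{-u\kappa/(2J)}\,\mathbb P(Z\ge w)$.

The probability that a given term is satisfied while $Z<w+k$ is at most
$$q^wp^{N-w}\sum_{i\le k}\frac{(Nq/p)^i}{i!}\le q^wp^{N-w}\Big(\frac{eNq}{pk}\Big)^k=\exp\Big(-wh+\frac{\kappa L}2+\frac{uL}2+o(L)\Big).$$
A union bound over $I$ gives
$$1-\omega_I\le e^{-u\kappa/(2J)}(1-\omega_*)+e^{-(\kappa-u)L/2+o(L)}.$$
Since $w-Nq=\Theta(L)$, Stirling's formula gives $1-\omega_*\ge\mathbb P(Z=w)\ge w^{-O(1)}$. The last summand is thus negligible relative to $1-\omega_*$. Letting $u$ approach $\kappa$ proves the first claim.

For the second, note that $b=\mathbb P(Z\ge w)\to0$ by Chebyshev's inequality. Take $n$ copies of the grid that share only $f$, with $nb\to\ln(1/\omega)$. Then $\omega_*=(1-b)^n\to\omega$. The first claim applies within each copy, so
$$\omega_I\ge\big(1-(R(\kappa)+o(1))b\big)^n\to\omega^{R(\kappa)}.\qquad∎$$

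**Corollary 4.3.** *The following hold for grids, and also for term systems.*

1. *At margin $\delta=e^{-wh+\kappa L}$, with $\kappa>0$ fixed, the infimum of $(1-\omega_I)/(1-\omega_*)$ over all systems and all $\delta$-stalled sets tends to $e^{-\kappa^2/(2J)}$.*
2. *Fix $\rho\in(0,1)$. Let $S(w,\rho)$ be the least $S$ such that every system has a set $I$ with $|I|\le S$ and $1-\omega_I\ge\rho(1-\omega_*)$. Then*
$$\ln S(w,\rho)=wh-(1+o(1))\sqrt{2J\ln(1/\rho)\,w\ln w}.$$

**Proof.** Algorithm 1 returns a stalled set of size at most $e^{wh-\kappa L}$. On the grid of Theorem 4.2, this set has ratio at most $R(\kappa)+o(1)$. Together with Theorem 3.2, this gives the first statement. For large $w$, the same two theorems show that $e^{wh-\kappa L}$ terms suffice if $R(\kappa)>\rho$ and do not suffice if $R(\kappa)<\rho$. ∎

## 5 Case Of DNF Formulas

Take $Q=2$ and $q=1/2$, with the values $1$ and $2$ standing for true and false. Terms may now contain negated variables, and inputs are uniform.

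**Theorem 5.1.**

1. *Let $N\ge2w$. Every DNF or decision list of width $w$ can be cut down to at most $\sqrt{8w}\binom Nw$ of its terms, besides the default rule, with error at most $\sqrt{8w}\binom Nw2^{-N}$. For some DNF, any choice of at most $\frac12\binom Nw$ terms has error at least $\frac12\binom Nw2^{-N}$.*
2. *For fixed $\rho\in(0,1)$, the worst-case number of terms of a width-$w$ DNF needed to keep a fraction $\rho$ of its satisfying assignments is*
$$4^w\exp\Big(-(1+o(1))\sqrt{\ln4\cdot\ln(1/\rho)\cdot w\ln w}\Big).$$
3. *For fixed $\varepsilon\in(0,1)$, the worst-case number needed for additive error $\varepsilon$ is $4^w\exp\big(-\Theta_\varepsilon(\sqrt{w\ln w})\big)$.*

*The lower bounds hold against all DNF formulas, of any width, that imply the given one.*

**Proof.** For the first statement, apply (5) in the given order and keep the terms with $a_T(q)>2^{-N}$. There are at most $B_N$ of them. The output can change only if the first satisfied term was deleted, which has probability at most $2^{-N}B_N$. The lower bound is Theorem 4.1.

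The second statement is Corollary 4.3. The upper bound in the third follows by taking $\rho=1-\varepsilon$. For its lower bound, use Theorem 4.2 with $\omega<1-\varepsilon$ and with $\kappa$ so large that $\omega^{R(\kappa)}-\omega>\varepsilon$.

Finally, all the hard formulas are monotone. A satisfiable term that implies a monotone DNF contains one of its terms, and replacing it by that term can only improve the approximation. ∎

## 6 Discussion

An empty round of draining is a certificate whose strength depends only on the margin, the rank and the activation probability. Theorem 3.1 turns this into a rule. To come within $\varepsilon$ of the best purity coefficient of any firing graph, take the least $N\ge w/q$ with $\delta_NB_N\le\varepsilon$ and drain with margin $\delta_N$. By Corollary 4.3, no other selection method improves the worst-case number of bits needed for a given fraction of the best rejection rate, even in the second-order term of the exponent.

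Three limits remain. We have treated gains as exactly known, and have not optimised the number of feedbacks needed to estimate them. The lower bounds of Section 5 concern approximation from below, and two-sided approximators may be smaller. Lastly, if $\omega_*$ is prescribed, our bounds on the worst value of $\omega_I$ in the critical window are $\omega_*^{R(\kappa)}$ and $1-R(\kappa)(1-\omega_*)$. They agree to first order as $\omega_*\to1$, but they leave the constant in Theorem 5.1(3) undetermined.

## Appendix A: Properties

### Best purity

Work with the factors other than $f$. For $I\subseteq\mathcal G(f)$, let $A_I$ be the event that they alone activate every bit of $I$, so that $\mathbb P(A_I)=\omega_I$. Let $E$ be the event that $v$ fires when $f$ is set active. Both events are increasing.

On $A_{\mathcal G(f)}\cap E$, the state of $f$ affects no bit, so $v$ also fires with $f$ inactive. Harris's inequality [11] states that increasing events are nonnegatively correlated under a product measure. It gives $\omega_v\ge\mathbb P(A_{\mathcal G(f)}\mid E)\ge\omega_*$. Likewise, for a bit $b\notin\mathcal G(f)$ that can be active, $\omega_{I\cup\{b\}}=\mathbb P(A_I\mid b\text{ active})\ge\omega_I$. ∎

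### Reduction to one coordinate

Call a function *decreasing* if replacing a coordinate by $0$ never lowers its value.

**Lemma A.1.** *Let $0<t\le v\le q$, $0<t'\le q$, $0<\alpha<1$ and $1-\alpha\le\beta\le1$. Suppose that for all $y\in[0,1]$, with $z=1-(t/v)(1-y)$,*
$$\big(1-v+vz^{1/(1-\alpha)}\big)^{1-\alpha}\le\big(1-t'+t'y^{1/\beta}\big)^\beta.\tag{12}$$
*Then for every decreasing $d\ge0$ and every $g\ge0$,*
$$\mathbb E\big[d(Y(t))\,g(Y(v))\big]\le\|d\|_{L^{1/\beta}(P_{t'})}\,\|g\|_{L^{1/\alpha}(P_v)}.$$

**Proof.** First take one coordinate. Unless $d$ vanishes, normalise it so that $d(0)=1$ and $d(a)=y_a\in[0,1]$ for $a\ne0$. The conditional expectation of $d(Y(t))$ given $Y(v)=a$ is $1$ for $a=0$, and is $z_a=1-(t/v)(1-y_a)$ otherwise. Put
$$A_a=v\big(1-z_a^{1/(1-\alpha)}\big),\qquad C_a=t'\big(1-y_a^{1/\beta}\big),\qquad\psi(x)=1-(1-x)^{\beta/(1-\alpha)}.$$
By Hölder's inequality it suffices to show $(1-\sum A_a)^{1-\alpha}\le(1-\sum C_a)^\beta$, that is, $\sum A_a\ge\psi(\sum C_a)$. Hypothesis (12) says that $A_a\ge\psi(C_a)$. The function $\psi$ is concave on $[0,1]$ and vanishes at $0$, so it is subadditive. Since $\sum C_a\le Qt'\le1$, the claim follows.

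For several coordinates, condition on the values $(a,b)$ of the last one at times $(t,v)$. By induction, the conditional expectation is at most $\tilde d(a)\tilde g(b)$, where $\tilde d$ and $\tilde g$ are the respective norms over the other coordinates. The function $\tilde d$ is decreasing, so the one-coordinate case finishes the proof. ∎

### Thinning

The case $\theta=1$ is trivial. Otherwise take $v=t$, $\beta=1$ and $\alpha=1-\theta$. Condition (12) reads
$$(1-t+ty^{1/\theta})^\theta\le1-t'+t'y.$$
The left side is convex in $y$, and equality holds at $y=0$ and $y=1$, so the condition is met. With $d=g=\mathbf 1_D$, the lemma gives $P_t(D)\le P_{t'}(D)P_t(D)^{1-\theta}$, which is the first claim.

Equivalently, $\zeta(t)=\ln P_t(D)/\ln(1-t)$ is nondecreasing. Differentiating $\ln P_t(D)=\zeta(t)\ln(1-t)$ and using $\zeta'\ge0$ gives (1). ∎

### First satisfied term

Put $t'=1-(1-t)^\theta$, so that $t'\le t\le t^\theta$. By Property 2,
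$$1\ge\sum_T(t')^{|T|}P_{t'}(D_T)\ge\sum_T\Big(\frac{t'}{t^\theta}\Big)^{|T|}a_T(t)^\theta\ge\Big(\frac{t'}{t^\theta}\Big)^w\sum_Ta_T(t)^\theta.\qquad∎$$

### Sprinkling

For large $w$ we have $0<c<1$ and $0<t'<t$. By Lemma A.1 with $v=q$, it suffices to verify (12) for $z=y+s(1-y)$. The case $y=1$ is trivial. All estimates below are uniform in $y\in[0,1)$.

For $0<a\le q$ and $0\le x\le1/2$, put
$$\Phi_{a,y}(x)=(1-x)\ln\big(1-a+ay^{1/(1-x)}\big).$$
We must show that $\Phi_{q,z}(\alpha)\le\Phi_{t',y}((1-\eta)\alpha)$. Write $m_a=1-a(1-y)$ and $r=1/(1-x)$. Differentiation gives
$$\Phi_{a,y}(0)=\ln m_a,\qquad\Phi_{a,y}'(0)=\frac{a(1-y)}{m_a}\big(j(m_a)-j(y)\big),$$
$$0\le\Phi_{a,y}''(x)=r^3\,\frac{a(1-a)\,y^r\ln^2y}{(1-a+ay^r)^2}=O(1-y).$$

Let $m=1-t(1-y)$, which equals $p+qz$. Then $q(1-z)=t(1-y)$ and $1-t'(1-y)=m+\alpha ct(1-y)$. Since $j$ is Lipschitz on $[p,1]$, Taylor's formula yields
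$$\Phi_{q,z}(\alpha)=\ln m+\frac{\alpha t(1-y)}m\big[j(m)-j(z)+O(\alpha)\big],$$
$$\Phi_{t',y}((1-\eta)\alpha)=\ln m+\frac{\alpha t(1-y)}m\big[c+(1-\eta)(j(m)-j(y))+O(\alpha)\big].$$
The second bracket minus the first is $\Delta-(1-2\eta)s\ln(1/s)+O(\alpha)$, where
$$\Delta=(1-\eta)\big(j(z)-j(y)\big)+\eta\big(j(z)+j(p)-j(p+qz)\big).$$
By (4), it remains to prove that
$$\Delta\ge(1-\eta-o(1))\,s\ln(1/s).\tag{13}$$

The representation
$$j(y)=\int_0^1\frac{y}{x+(1-x)y}\,dx$$
shows that $j$ is strictly increasing and concave, hence subadditive. Thus $j(p+qz)\le j(p)+j(qz)$. The ratio $j(qz)/j(z)$ is continuous and below $1$ on $(0,1]$, and it tends to $q$ as $z\to0$. It is therefore at most $1-c_0$ for some $c_0=c_0(p)>0$. We obtain
$$\Delta\ge(1-\eta)\big(j(z)-j(y)\big)+\eta c_0\,j(z),$$
and both summands are nonnegative.

If $y\ge s/(\eta c_0)$, the second summand is at least $\eta c_0\,j\big(s/(\eta c_0)\big)=(1-o(1))s\ln(1/s)$.

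If $y<s/(\eta c_0)$, then $z=O(s)$. Since $j'(z)\sim\ln(1/z)$ near $0$, concavity gives
$$j(z)-j(y)\ge s(1-y)\,j'(z)\ge(1-o(1))\,s\ln(1/s).$$
In both cases (13) holds. ∎
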